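# Rounded Psd Inequalities Yield the Stable Set Polytope of Every Claw-Free Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valid inequalities for the cut polytope can be projected to valid inequalities for the stable set polytope. Giandomenico and Letchford proved that the *rounded psd* inequalities yield in this way all web and antiweb inequalities, and asked which other known inequalities they yield. Antiwebs are very special *claw-free* graphs. We prove that the rounded psd inequalities imply every valid inequality whose support induces a claw-free graph. In particular, their projection is exactly the stable set polytope whenever the graph is claw-free.

Two steps of the proof hold beyond claw-free graphs. The rounded psd inequalities imply all $\{0,\frac12\}$-cuts of the clique relaxation, including Edmonds' blossom inequalities. They also give the stable set polytope of any composition of strips, provided that each strip satisfies a local exactness condition.

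**Key words.** Stable set problem – Max-cut problem – Claw-free graphs – Polyhedral combinatorics

## 1. Introduction

Let $G=(V,E)$ be a graph. A set of vertices is *stable* if it contains no edge, and STAB($G$) denotes the convex hull of the incidence vectors of stable sets. This polytope is a projection of a face of the cut polytope on $|V|+1$ vertices. Each relaxation of the cut polytope therefore gives a relaxation of STAB($G$) (see Laurent, Poljak & Rendl [15]).

Giandomenico & Letchford [12] studied the relaxation given by the *rounded psd* inequalities. They showed that it satisfies the web and antiweb inequalities of Trotter [18], together with certain liftings of these, and they asked whether it satisfies other known inequalities.

We answer this question by passing from antiwebs to all *claw-free* graphs, that is, graphs in which no vertex has three pairwise non-adjacent neighbours. Our results are the following.

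- If $G$ is claw-free, the rounded psd inequalities project exactly onto STAB($G$) (Theorem 4). Hence, in any graph, they imply every valid inequality with claw-free support, whatever its coefficients (Corollary 1).
- In any graph, they imply all $\{0,\frac12\}$-cuts derived from the clique and non-negativity inequalities (Theorem 2).
- They project exactly onto STAB($G$) whenever $G$ is a composition of strips that are *exact* in the sense of Section 4 (Theorem 3). For example, a strip is exact if deleting one of its two end cliques leaves a perfect graph.

The first result replaces one inequality for one family of circulant graphs by all valid inequalities for a class that contains every line graph. It also gives an extended formulation for claw-free graphs in which the inequalities depend only on the number of vertices. The graph enters only through one equation per edge.

Section 2 recalls earlier work, including the structure theorem for claw-free graphs on which we rely. Section 3 derives some general consequences of the rounded psd inequalities. Compositions of strips are treated in Section 4, and the main theorem is proved in Section 5. Section 6 contains concluding remarks.

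## 2. Review of Known Results

We write $N(v)$ for the set of neighbours of $v$, $N[v]$ for $N(v)\cup\{v\}$, and $x(W)$ for $\sum_{i\in W}x_i$. Cliques may be empty.

### 2.1. Rounded psd inequalities and their projection

Add a new element $0$ to $V$, and take a variable $y_{ij}$ for each pair in $V^0=V\cup\{0\}$. The rounded psd inequalities are

$$\sum_{\{i,j\}\subseteq V^0} b_ib_jy_{ij}\le\lfloor b(V^0)^2/4\rfloor\qquad(b\in\mathbb Z^{V^0}).\tag{1}$$

Let $R(G)$ be the set of $x\in\mathbb R^V$ for which some solution $y$ of (1) satisfies

$$y_{0i}=x_i\quad(i\in V),\qquad y_{ij}=x_i+x_j\quad(\{i,j\}\in E).\tag{2}$$

Then STAB($G$) $\subseteq R(G)$. An inequality is *implied* by the rounded psd inequalities if it is valid for $R(G)$. We call $G$ *exact* if $R(G)=$ STAB($G$).

The *antiweb* $AW(p,q)$ has vertex set $\mathbb Z_p$, with $i$ adjacent to $i\pm1,\dots,i\pm(q-1)$. Its complement is the *web* $W(p,q)$. (Several later papers interchange the two names.) The associated inequalities are $x(V)\le\lfloor p/q\rfloor$ and $x(V)\le q$, respectively. Both are valid for $R(G)$, and the web inequalities already follow from the unrounded psd and triangle inequalities [12].

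Giandomenico, Letchford, Rossi & Smriglio [13] later obtained both families from products of pairs of clique and non-negativity inequalities. Pucher & Rendl [17] described the lifted, quadratic version of the stable set polytope for graphs with stability number two.

The $N_+$-relaxation of Lovász & Schrijver [16] satisfies all valid inequalities whose support is *near-bipartite*, meaning that the non-neighbours of each vertex induce a bipartite graph (see Bianchi et al. [1]). On claw-free graphs its power is limited. Bianchi et al. [2] showed that it equals STAB($G$) only if the inequalities of complete joins of webs and cliques, with non-negativity, already describe STAB($G$).

### 2.2. Stable set and matching polytopes

We use two theorems of Chvátal [6]. First, if $G$ is perfect, then the clique and non-negativity inequalities describe STAB($G$). Second, if $G$ is obtained by gluing two graphs along a clique, then $x\in$ STAB($G$) whenever both restrictions of $x$ lie in the corresponding stable set polytopes. Recall also that gluing along a clique preserves perfection, and that a graph covered by two cliques is perfect.

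We also use the theorem of Edmonds [7]. Let $f\ge0$ be a vector on the edges of a loopless multigraph, and put $\rho(u)=1-f(\delta(u))$ for each node $u$. Then $f$ is a convex combination of matchings if and only if $\rho\ge0$ and, for every node set $U$ of odd size,

$$f(E(U))\le(|U|-1)/2,\quad\text{or equivalently}\quad\rho(U)+f(\delta(U))\ge1.\tag{3}$$

Here $E(U)$ and $\delta(U)$ are the sets of edges with two ends and with one end in $U$.

Eisenbrand et al. [8] extended this description to quasi-line graphs. Galluccio, Gentile & Ventura treated claw-free graphs with stability number at least four and no 1-joins [10], and also icosahedral graphs [11]. Faenza, Oriolo & Stauffer [9] gave a separation routine and extended formulations for all claw-free graphs. Their formulations are built from a decomposition of the given graph.

### 2.3. The structure of claw-free graphs

In a *trigraph*, each pair of distinct vertices is *strongly adjacent*, *semiadjacent* or *strongly antiadjacent*, and the semiadjacent pairs form a matching. A pair of either of the first two kinds is *adjacent*.

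A graph is a *thickening* of a trigraph $T$ if its vertex set is partitioned into cliques $X_t$, $t\in V(T)$, with the following property. All edges between $X_s$ and $X_t$ are present if $s,t$ are strongly adjacent, and none is present if they are strongly antiadjacent. We permit empty sets $X_t$, and arbitrary edges for semiadjacent pairs. This slightly enlarges the classes defined in [5].

The following trigraphs will be needed.

- *Linear interval trigraphs.* The vertices are linearly ordered. If $r<s<t$ and $r,t$ are adjacent, then $s$ is strongly adjacent to both.
- *Circular interval trigraphs.* The vertices are points of a circle, on which a family of closed arcs is given. Two vertices are adjacent exactly when some arc contains both. They are strongly adjacent if one of them is in the interior of such an arc.
- *Antiprismatic trigraphs.* These are the claw-free trigraphs in which every four vertices include at least two strongly adjacent pairs. Only the latter property will be used.
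- *The icosahedron $I$.* This graph has vertices $0,\dots,11$. For $1\le i\le10$, vertex $i$ is adjacent to $i\pm1$ and $i\pm2$, taken modulo 10 in $\{1,\dots,10\}$. Vertex $0$ is adjacent to $1,3,5,7,9$, and vertex $11$ to $2,4,6,8,10$. The trigraph $I'$ is obtained from $I-\{10,11\}$ by making $\{1,4\}$ and $\{6,9\}$ semiadjacent.
- *The sporadic trigraph $\Sigma$.* Take the graph with nodes $r,s,p_1,p_2,q_1,q_2$ and the eight edges $a_i=rp_i$, $b_j=sq_j$, $m_{ij}=p_iq_j$, where $i,j\in\{1,2\}$. Form its line graph, with all adjacencies strong. Add a vertex $g$ strongly adjacent to all $a_i$ and $m_{ij}$, and a vertex $h$ strongly adjacent to all $b_j$ and $m_{ij}$. The pair $\{g,h\}$ is semiadjacent, and all remaining pairs are strongly antiadjacent.

A *strip* $(H,A,B)$ is a graph $H$ with two cliques $A$ and $B$, its *ends*, which may overlap. It is *sporadic* if $H$ is a thickening of $\Sigma$, with $A=X_{a_1}\cup X_{a_2}$ and $B=X_{b_1}\cup X_{b_2}$.

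Let $D$ be a loopless multigraph. Suppose that $V$ is partitioned into non-empty sets $V_e$, one for each edge $e=uv$ of $D$, and that each $(G[V_e],K_{e,u},K_{e,v})$ is a strip. Then $G$ is a *composition* of these strips if

- $K_u=\bigcup_{e\ni u}K_{e,u}$ is a clique for each node $u$ of $D$, and
- every edge of $G$ between two different sets $V_e$ lies in some $K_u$.

We need the following weakened form of the structure theorem.

**Theorem 1 (Chudnovsky & Seymour [5]).** *Every connected claw-free graph $G$ satisfies one of the following.*

1. *$G$ is covered by three cliques.*
2. *$G$ is a thickening of a circular interval or antiprismatic trigraph.*
3. *$G$ is a thickening of $I$ or $I'$.*
4. *$G$ is a composition of at least two strips $(H,A,B)$, for each of which (a) $B=\emptyset$, or (b) $H$ is a thickening of a linear interval trigraph, or (c) $H-A$ is covered by two cliques, or (d) the strip is sporadic.*

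This is read off from statement 7.2 of [5] as follows. Cases 2 and 3 cover the classes $\mathcal S_3,\mathcal S_7$ and $\mathcal S_1$. In a strip of [5] we delete the marker vertices and take their neighbourhoods as the ends. A strip with one marker receives an empty second end at a new node, which gives (a).

A strip with two markers either has just one other vertex or is a thickening of a member of $\mathcal Z_1,\dots,\mathcal Z_5$. The class $\mathcal Z_1$ gives (b). One-vertex strips and those from $\mathcal Z_2,\mathcal Z_3,\mathcal Z_4$ are covered by their ends and one further clique, so they satisfy (c).

In $\mathcal Z_5$, the vertices $v_1,\dots,v_6,v_9,\dots,v_{12}$ are our $a_1,a_2,m_{22},b_2,b_1,m_{11},g,h,m_{12},m_{21}$. The optional vertex $v_{13}$ lies in both ends and has no neighbours in the strip outside them. Its clique can therefore be split off as a parallel strip of type (c), leaving a strip of type (d).

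## 3. Some Consequences of the Rounded Psd Inequalities

### 3.1. A reformulation

Let $\xi_i$, $i\in V$, be indeterminates. A pair $(x,y)$ satisfying (2) defines a linear functional on polynomials of degree at most two by

$$\langle1\rangle=1,\qquad\langle\xi_i\rangle=\langle\xi_i^2\rangle=x_i,\qquad\langle\xi_i\xi_j\rangle=(x_i+x_j-y_{ij})/2.$$

It vanishes on $\xi_i^2-\xi_i$ and, for each edge $\{i,j\}$, on $\xi_i\xi_j$. Modulo these polynomials, a quadratic is determined by its values on stable sets of size at most two. Thus $\langle F\rangle$ depends only on the values of $F$ on stable sets, and all identities between quadratics below are meant as identities on stable sets. Conversely, every linear functional with this property and with $\langle1\rangle=1$ comes from a solution of (2).

A *form* is an affine polynomial with integer coefficients. It is *odd* if its constant term is odd and its other coefficients are even.

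Put $\ell=\sum_{i\in V}b_i\xi_i$ and $k=b(V^0)$. The left hand side of (1) equals $\langle\ell(k-\ell)\rangle$. So (1) says that $\langle(2\ell-k)^2\rangle$ is at least $1$ for odd $k$, and at least $0$ for even $k$. Since $b_0$ is free, $k$ is an arbitrary integer. The inequalities with odd $k$ can therefore be written in either of two ways:

$$\langle Z^2\rangle\ge1\ \text{ for all odd forms }Z;\qquad\langle L(L-1)\rangle\ge0\ \text{ for all forms }L.\tag{4}$$

The second version is that of Boros & Hammer [3]. Applying it to large multiples of $L$ gives $\langle L^2\rangle\ge0$, which covers even $k$. By scaling and continuity,

$$\langle L^2\rangle\ge\langle L\rangle^2\quad\text{for all real affine }L.\tag{5}$$

We call a functional satisfying (4) *feasible*. It restricts to a feasible functional on any induced subgraph. The graph $G$ is exact if and only if, for each feasible functional, there is a random stable set $S$ with *marginals* $x$, that is, with $\Pr(i\in S)=x_i$ for all $i$. From now on $\langle\cdot\rangle$ denotes a feasible functional.

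### 3.2. Thin sets and conditioning

Call $W\subseteq V$ *thin* if it contains no stable set of size three. The next lemma is essentially Theorem 4 of Pucher & Rendl [17], together with the observation that their inequalities are instances of (4).

**Lemma 1.** *Let $W$ be thin. There is a unique probability distribution on the stable subsets of $W$ under which every quadratic $F$ in the variables of $W$ has mean $\langle F\rangle$. In particular, $\langle F\rangle\ge0$ if $F$ is non-negative on these subsets.*

*Proof.* The indicator function of each stable subset of $W$ can be written as $L(L-1)/2$. For a pair $\{i,j\}$, take $L=\xi_i+\xi_j$. For the empty set, take $L=\xi(W)-1$. For $\{i\}$, let $C$ be the clique of non-neighbours of $i$ in $W\setminus\{i\}$, and take $L=\xi(C)-\xi_i$. This gives $L(L-1)/2=\xi_i(1-\xi(C))$.

The probability of each subset must be the value of the functional on its indicator. These values are non-negative by (4). They sum to one and give the required means, because every function on the stable subsets of $W$ is the corresponding linear combination of indicators. □

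We call this the *local distribution* on $W$. By uniqueness, it restricts to the local distribution on any subset of $W$.

A *clique form* is a form $\xi(C)$ or $1-\xi(C)$, where $C$ is a clique. Such a form satisfies $\sigma^2=\sigma$. A union of two cliques is thin, so Lemma 1 gives the product inequalities used in [13]:

$$\langle\sigma\tau\rangle\ge0\quad\text{for all clique forms }\sigma,\tau.\tag{6}$$

If $\langle\sigma\rangle>0$, define $x^\sigma_i=\langle\sigma\xi_i\rangle/\langle\sigma\rangle$. By (6), the vector $x^\sigma$ satisfies all clique and non-negativity inequalities. If $\langle\sigma\rangle=0$, then (6) gives $\langle\sigma\xi_i\rangle=0$ for all $i$.

The argument for the next lemma is that of Lemma 1.5 of Lovász & Schrijver [16].

**Lemma 2.** *If $G-N[v]$ is perfect for every vertex $v$, then $G$ is exact.*

*Proof.* Since $x\ge0$, it suffices to consider a valid inequality $c^Tx\le\gamma$ with $c\ge0$. Suppose that $x_v>0$. The vector $x^{\xi_v}$ equals $1$ at $v$ and $0$ on $N(v)$, and it satisfies the clique inequalities of the perfect graph $G-N[v]$. It therefore lies in STAB($G$).

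It follows that $\langle\xi_v(\gamma-c^T\xi)\rangle\ge0$, and this also holds when $x_v=0$. Multiplying by $c_v$, summing and using (5), we get
$$(c^Tx)^2\le\langle(c^T\xi)^2\rangle\le\gamma\,c^Tx.$$
As $\gamma\ge0$, this gives $c^Tx\le\gamma$. □

Lemma 2 covers the web inequalities, because webs are near-bipartite.

Now let $G$ be a thickening of $T$, and let $T^-$ be the graph of strongly adjacent pairs of $T$. The *trace* of a stable set $S$ of $G$ is $\{t:S\cap X_t\neq\emptyset\}$, which is stable in $T^-$. Substituting $\eta_t=\xi(X_t)$ turns a feasible functional for $G$ into one for $T^-$.

**Lemma 3.** *Let $Y$ be a random stable set of $T^-$ such that $\Pr(t\in Y)=\langle\eta_t\rangle$ for all $t$, and $\Pr(s,t\in Y)=\langle\eta_s\eta_t\rangle$ for all semiadjacent pairs $\{s,t\}$. Then $Y$ is the trace of a random stable set of $G$ with marginals $x$.*

*Proof.* Partition $V(T)$ into the semiadjacent pairs and the remaining singletons. For each part $P$, the set $W_P=\bigcup_{t\in P}X_t$ is thin. By hypothesis, the trace of its local distribution has the same law as $Y\cap P$.

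Given $Y$, draw a subset of each $W_P$ from the local distribution, conditioned on having trace $Y\cap P$. The union has marginals $x$. It is stable because every edge between different sets $W_P$ comes from a strongly adjacent pair. □

### 3.3. Zero-half cuts

The following observation is the source of all the blossom inequalities that we need.

**Lemma 4.** *If the sum of the forms $L_1,\dots,L_n$ is odd, then $\sum_t\langle L_t^2\rangle\ge1$.*

*Proof.* For every $\varepsilon\in\{-1,1\}^n$, the form $\sum_t\varepsilon_tL_t$ is odd. Apply (4) to each of these forms and take the average. The cross terms cancel. □

Let $C_1,\dots,C_{2k+1}$ be cliques, and let $d_i$ be the number of them containing $i$. The inequalities

$$\sum_{i\in V}\lfloor d_i/2\rfloor\,x_i\le k\tag{7}$$

are the non-trivial $\{0,\frac12\}$-cuts [4] of the clique and non-negativity system. In a line graph they include the blossom inequalities.

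**Theorem 2.** *In every graph, the rounded psd inequalities imply all inequalities (7).*

*Proof.* Apply Lemma 4 to the forms $1-\xi(C_t)$ and the forms $\xi_i$ with $d_i$ odd. Their sum is odd, and each equals its own square. Hence
$$2k+1-\sum_id_ix_i+\sum_{d_i\text{ odd}}x_i\ge1,$$
which is (7). □

## 4. Compositions of Strips

### 4.1. Exact strips

To combine strips, we must control how often both ends of a strip are used. Call $(H,A,B)$ *exact* if, for every feasible functional on $H$, there is a random stable set $S$ with marginals $x$ such that

$$\Pr(S\text{ meets both }A\text{ and }B)=\langle\xi(A)\xi(B)\rangle.$$

**Lemma 5.** *If $H-A$ is perfect, then the strip $(H,A,B)$ is exact. In particular, $H$ is exact.*

*Proof.* The clique forms $\xi_v$ ($v\in A$) and $1-\xi(A)$ sum to one. Choose one of them, $\sigma$, with probability $\langle\sigma\rangle$.

If $\sigma=\xi_v$, then $x^\sigma$ equals $1$ at $v$ and $0$ on $N(v)$. Otherwise it vanishes on $A$. In both cases $x^\sigma\in$ STAB($H$), since $H-A$ is perfect. Draw $S$ with marginals $x^\sigma$.

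Overall, $S$ has marginals $x$. It meets both ends with probability $\sum_{v\in A}\langle\xi_v\xi(B)\rangle$, as required. □

In the next proof each strip is replaced by a small matching gadget, an idea we take from the work of Faenza, Oriolo & Stauffer (see [9]). The new point is that Lemma 4 supplies the resulting blossom inequalities.

**Theorem 3.** *Every composition of exact strips is an exact graph.*

*Proof.* Fix a feasible functional on $G$. For each edge $e=uv$ of $D$, let $S_e$ be a random stable subset of $V_e$ given by exactness. Its *pattern* is the set of nodes $w\in\{u,v\}$ for which $S_e$ meets $K_{e,w}$.

Form $D'$ by adding, for each $e=uv$, a node $n_e$ joined to $u$ and $v$. Thus $e$ becomes a triangle. Writing $a=\xi(K_{e,u})$ and $b=\xi(K_{e,v})$, put
$$f(e)=\langle ab\rangle,\qquad f(un_e)=\langle a(1-b)\rangle,\qquad f(vn_e)=\langle b(1-a)\rangle.$$
These are the probabilities of the patterns $\{u,v\}$, $\{u\}$ and $\{v\}$. The degree slacks are
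$$\rho(u)=\langle(1-\xi(K_u))^2\rangle\ge0,\qquad\rho(n_e)=\langle(1-a-b)^2\rangle\ge0.$$

We claim that $f$ satisfies (3). Let $U$ be an odd set of nodes of $D'$. For each node $u$ of $D$ in $U$, put $L_u=1-\xi(K_u)$. For each edge $e$ of $D$, let $c_e$ be the total $f$-value of the edges of its triangle that lie in $\delta(U)$, plus $\rho(n_e)$ if $n_e\in U$. Define $L_e$ by the following table, in which the two omitted cases are obtained by exchanging $u,a$ with $v,b$.

| $U\cap\{u,v,n_e\}$ | $L_e$ | $c_e$ |
|---|---|---|
| $\emptyset$ | $0$ | $0$ |
| $\{u\}$ | $a$ | $\langle a\rangle$ |
| $\{u,v\}$ | $a-b$ | $\langle a+b-2ab\rangle$ |
| $\{n_e\}$ | $1$ | $1$ |
| $\{u,n_e\}$ | $1-a$ | $\langle1-a+2ab\rangle$ |
| $\{u,v,n_e\}$ | $1-a-b$ | $\langle1-a-b+2ab\rangle$ |

In every case $c_e\ge\langle L_e^2\rangle$.

Now add all the forms $L_u$ and $L_e$. Each $\xi(K_{e,u})$ occurs twice, up to sign, if $u\in U$, and does not occur otherwise. The constant term is $|U|$. The sum is therefore odd, and Lemma 4 gives
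$$\rho(U)+f(\delta(U))=\sum_u\langle L_u^2\rangle+\sum_ec_e\ge1.$$

By Edmonds' theorem, there is a random matching $M$ of $D'$ with marginals $f$. It contains at most one edge of the triangle of $e$. Let $\pi_e$ be the set of nodes of $D$ covered by that edge, or the empty set if there is none. Then $\pi_e$ has the law of the pattern of $S_e$, and the sets $\pi_e$ are pairwise disjoint.

Given $M$, draw each $S_e$ conditioned on having pattern $\pi_e$. The union has marginals $x$. It is stable, because each $K_u$ is met by at most one of the sets $S_e$. □

### 4.2. The sporadic strips

Deleting one end of a sporadic strip need not leave a perfect graph, so Lemma 5 does not suffice here.

**Lemma 6.** *Every sporadic strip is exact.*

*Proof.* We work with a feasible functional on $\Sigma^-$, and use the names of the vertices for their variables. Put
$$a=a_1+a_2,\qquad b=b_1+b_2,\qquad m=\textstyle\sum_{i,j}m_{ij},$$
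$$z=\langle ab\rangle,\qquad\mu=\langle(1-g)(1-h)\rangle.$$
By Lemma 3, it suffices to find a random stable set $Y$ with the right marginals that contains $\{g,h\}$ with probability $\langle gh\rangle$ and meets both ends with probability $z$.

We first assign probabilities to the sets containing $g$ or $h$:

- $\{g,h\}$ receives $\langle gh\rangle$;
- $\{g,b_j\}$ receives $\langle gb_j\rangle$, and $\{g\}$ receives $\langle g(1-h-b)\rangle$;
- $\{h,a_i\}$ receives $\langle ha_i\rangle$, and $\{h\}$ receives $\langle h(1-g-a)\rangle$.

These numbers are non-negative by (6), and their sum is $1-\mu$. They give $g$ and $h$ the right marginals, and none of the sets meets both ends. The marginals still to be supplied are
$$f(a_i)=\langle a_i(1-h)\rangle,\qquad f(b_j)=\langle b_j(1-g)\rangle,\qquad f(m_{ij})=\langle m_{ij}\rangle.$$

Recall that $a_i,b_j,m_{ij}$ are the edges of a graph on $r,s,p_1,p_2,q_1,q_2$. Add a node $t$ and three edges, with values
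$$f(rs)=\langle(1-g-a)(1-h-b)\rangle,$$
$$f(rt)=\langle b(1-g-a)\rangle,\qquad f(st)=\langle a(1-h-b)\rangle.$$
Then $f\ge0$ by (6), and expansion gives

$$f(\delta(r))=f(\delta(s))=\mu,\qquad f(rs)+f(rt)+f(st)=\mu-z.\tag{8}$$

We show that $f$ satisfies the degree and odd-set inequalities of the matching polytope, with right hand sides multiplied by $\mu$.

Define the clique forms
$$P_i=1-g-a_i-m_{i1}-m_{i2},\qquad Q_j=1-h-b_j-m_{1j}-m_{2j}.$$
The degree inequalities at $r,s,t$ follow from (8). At $p_i$ and $q_j$ their slacks are $\langle(1-h)P_i\rangle$ and $\langle(1-g)Q_j\rangle$, which are non-negative.

Let $U$ be an odd node set. If $U$ omits one of $r,s,t$, it induces a bipartite graph, and its inequality follows from the degree inequalities. The case $U=\{r,s,t\}$ follows from (8). If $U\setminus\{r,s,t\}$ is $\{p_1,p_2\}$ or $\{q_1,q_2\}$, every edge in $U$ meets $r$ or $s$, so $f(E(U))\le2\mu$. If $U=\{r,s,t,p_i,q_j\}$, then
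$$2\mu-f(E(U))=\langle(1-g-a_i-m_{ij})(1-h-b_j)\rangle+\langle ab-a_ib_j\rangle\ge0.$$

It remains to treat the set $U$ of all seven nodes. Put $F=2-g-h-a-b-m+ab$. Then

$$3\mu-f(E(U))=\langle F-h(1-g-a)-g(1-h-b)\rangle.\tag{9}$$

The forms $P_1-P_2$, $Q_1-Q_2$ and $1-a-b$ have an odd sum, and their squares add up to $1+2(F-P_1P_2-Q_1Q_2)$. Lemma 4 therefore gives
$$\langle F\rangle\ge\langle P_1P_2\rangle+\langle Q_1Q_2\rangle.$$

The set $W=V(\Sigma)\setminus\{b_1,b_2\}$ is thin in $\Sigma^-$. Indeed, the non-neighbours of $h$ in $W$ form a clique, and $W\setminus\{h\}$ is covered by two cliques. A stable set with $h(1-g-a)=1$ contains none of $g$, $a_i$, $m_{ij}$, and so has $P_1=P_2=1$. Lemma 1 now gives $\langle P_1P_2\rangle\ge\langle h(1-g-a)\rangle$. By symmetry, $\langle Q_1Q_2\rangle\ge\langle g(1-h-b)\rangle$. Hence (9) is non-negative.

If $\mu=0$, then $f=0$ and $z=0$, and we are done. Otherwise, with the remaining probability $\mu$, draw a matching with marginals $f/\mu$, and let $Y$ consist of its edges outside the triangle $rst$. By (8), the matching covers $r$ and $s$ with probability one. So $Y$ meets both ends exactly when no edge of the triangle is used. Again by (8), this event has total probability $z$. □

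## 5. Claw-Free Graphs

### 5.1. The icosahedron

We use some standard properties of $I$. It is distance-transitive, with 30 pairs at distance two and six *antipodal* pairs at distance three. Each $N(v)$ induces a 5-cycle, so each $N[v]$ is thin. If $u,v$ are antipodal, then $N[u]$ and $N[v]$ partition the vertex set. Thus stable sets have at most three elements. A pair at distance two lies in exactly two stable triples.

**Lemma 7.** *Every thickening of $I'$ is exact, and so is every graph obtained from $I$ by deleting two vertices.*

*Proof.* Suppose that a graph $H$ has a thin set $W$ such that, for each component $K$ of $H-W$, the set $N[K]$ consisting of $K$ and its neighbours is thin. Draw a subset of $W$ from its local distribution. Extend it to each $K$ using the local distribution on $N[K]$, conditioned on the choice already made in $N[K]\cap W$. This is possible because local distributions agree on overlaps. The result is a random stable set with marginals $x$ and with the local distribution on $W$.

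Take $W=\{0,1,9\}\cup\{4,5,6\}$, a union of two triangles. In $I-\{10,11\}$, the components are $\{2,3\}$ and $\{7,8\}$, and the sets $N[K]$ are $N[3]$ and $N[7]$. This graph is therefore exact. Both semiadjacent pairs of $I'$ lie in $W$, so Lemma 3 shows that every thickening of $I'$ is exact.

In $I-\{2,8\}$, the components are $\{3\}$, $\{7\}$ and $\{10,11\}$. For the last of these, $N[K]=\{1,9,10\}\cup\{4,6,11\}$ is a union of two triangles. So this graph is exact too.

In $I-\{0,11\}$, the non-neighbours of any vertex induce the square of a path, which is perfect. Lemma 2 applies.

The three deleted pairs are at distances one, two and three, so by symmetry all cases are covered. □

**Lemma 8.** *Every thickening of $I$ is exact.*

*Proof.* By Lemma 3, it suffices to treat $I$ itself. We first derive $x(V)\le3$. Put $P=\xi_2+\xi_8+\xi_{10}+\xi_{11}$ and $Q=\xi_0+\xi_5$. For $L=P-Q$, inequality (4) becomes

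$$\langle Q+\xi_2\xi_8-PQ\rangle\ge0.\tag{10}$$

The pair $\{2,8\}$ is at distance two. Of the eight pairs occurring in $PQ$, six are at distance two and two are antipodal.

Let $D_k\ge0$ be the sum of $\langle\xi_i\xi_j\rangle$ over the pairs at distance $k$. Averaging the images of (10) under all automorphisms gives
$$\tfrac{2}{12}\,x(V)-\tfrac5{30}D_2-\tfrac26D_3\ge0,$$
that is, $D_2+2D_3\le x(V)$. By (5),
$$x(V)^2\le\langle\xi(V)^2\rangle=x(V)+2D_2+2D_3\le3x(V).$$
Hence $x(V)\le3$.

Now let $c^Tx\le1$, with $c\ge0$, induce a facet of STAB($I$), and let $U$ be its support. If $|U|\le10$, the inequality is implied by Lemma 7. So assume that $|U|\ge11$.

Call a stable subset of $U$ *tight* if it has $c$-weight one. The incidence vectors of the tight sets span $\mathbb R^U$. Each tight set is a maximal stable subset of $U$, and is therefore a triple or an antipodal pair. If all tight sets are triples, the inequality is a multiple of $x(U)\le3$, which follows from the above.

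Suppose instead that an antipodal pair $\{u,v\}$ is tight. Any stable subset of $N(u)$ has weight at most $1-c_v=c_u$. Each vertex of the 5-cycle $N(u)$ has a non-neighbour of positive weight on that cycle, so its own weight is less than $c_u$. The same statements hold with $u$ and $v$ exchanged.

A stable set meeting both $N(u)$ and $N(v)$ avoids $u$ and $v$, and meets one of the two cycles in a single vertex. Its weight is thus less than $c_u+c_v=1$. Consequently, a tight set that meets $N(u)$ lies in $N(u)\cup\{v\}$ and has two vertices in $N(u)$. A tight set that avoids $N(u)$ contains $u$, by maximality.

All tight sets therefore satisfy $2x_u+x(N(u))=2$. Since they span $\mathbb R^U$, this forces $U\subseteq N[u]$, a contradiction. □

### 5.2. The main theorem

One more lemma lets us apply Lemmas 2 and 5 to the remaining classes.

**Lemma 9.** *Every thickening of a linear interval trigraph is perfect. If $G$ is a thickening of a circular interval or antiprismatic trigraph, then $G-N[v]$ is perfect for every $v$.*

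*Proof.* Let $t_1<\dots<t_n$ be the vertices of a linear interval trigraph. Let $t_j$ be the last vertex adjacent to $t_1$, with $j=1$ if there is none. Then $t_2,\dots,t_j$ are pairwise strongly adjacent. Thus $K=X_{t_2}\cup\dots\cup X_{t_j}$ is a clique containing all neighbours of $X_{t_1}$ outside $X_{t_1}$. The thickening is obtained by gluing, along $K$, the graph induced by the two cliques $X_{t_1}$ and $K$ to a thickening of a shorter linear interval trigraph. It is perfect by induction.

For the second statement, let $v\in X_t$, and let $J$ be the set of vertices of the trigraph, other than $t$, that are not strongly adjacent to $t$. Then $G-N[v]$ is a thickening of the trigraph induced by $J$.

In the circular case, order $J$ by cutting the circle at $t$. An arc containing a member of $J$ cannot have $t$ in its interior. So an arc containing two members of $J$ has all members between them in its interior. Hence $J$ induces a linear interval trigraph.

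In the antiprismatic case, adding $t$ to any three members of $J$ shows that these three include two strongly adjacent pairs. The pairs in $J$ that are not strongly adjacent therefore form a matching. Hence $G-N[v]$ is covered by two cliques. □

**Theorem 4.** *If $G$ is claw-free, then $R(G)=\mathrm{STAB}(G)$.*

*Proof.* We use induction on $|V|$. Suppose that deleting some clique, possibly empty, leaves a disconnected graph. Then $G$ is obtained by gluing two proper induced subgraphs along that clique, and the result follows from the induction hypothesis and Chvátal's theorem. So assume that there is no such clique, and apply Theorem 1.

In case 1, deleting one of the three cliques leaves a perfect graph, and Lemma 5 applies. Case 2 follows from Lemmas 9 and 2. Case 3 follows from Lemmas 7 and 8.

In case 4, consider a strip $(H,A,B)$. If it has type (a), then $V(H)=A$, since otherwise $A$ would separate $V(H)\setminus A$ from the other strips. Together with Lemma 9, this shows that $H-A$ is perfect for each of the types (a), (b) and (c). These strips are exact by Lemma 5. Strips of type (d) are exact by Lemma 6. Theorem 3 completes the proof. □

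**Corollary 1.** *In any graph $G$, the rounded psd inequalities imply every valid inequality for $\mathrm{STAB}(G)$ whose support induces a claw-free graph, or a graph in which the non-neighbours of each vertex induce a perfect graph.*

*Proof.* Restrict the functional to the support, and apply Theorem 4 or Lemma 2. □

The antiweb inequalities fall under the first alternative, since each neighbourhood in an antiweb is covered by two cliques. The web inequalities fall under the second.

## 6. Conclusions

The rounded psd inequalities were known to imply the web and antiweb inequalities. We have shown that they imply every valid inequality with claw-free support, as well as every $\{0,\frac12\}$-cut of the clique relaxation. Thus the system (1)–(2) is an extended formulation of STAB($G$) for every claw-free graph $G$.

The inequalities that suffice for webs and antiwebs would not give this result. The slacks of the triangle inequalities and of the products (6), suitably scaled, are quadratics taking only the values $0$ and $1$ on stable sets. They equal their own squares, so the second level of the Lasserre hierarchy implies them, along with the unrounded psd inequalities. By Grigoriev's degree bound for the parity principle [14], no fixed level of that hierarchy gives STAB($G$) for all line graphs. In our proof, the additional strength comes from Lemma 4.

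Theorem 4 describes STAB($G$) as a projection. It does not list the facets in the original variables, nor does it give a separation algorithm for the rounded psd inequalities. It would be interesting to know which other hereditary classes of graphs are exact.

## References

1. Bianchi, S., Escalante, M., Nasini, G., Tunçel, L.: Lovász–Schrijver SDP-operator, near-perfect graphs and near-bipartite graphs. arXiv:1411.2069 (2014)
2. Bianchi, S., Escalante, M., Nasini, G., Wagler, A.: Lovász–Schrijver PSD-operator on claw-free graphs. arXiv:1612.02670 (2016)
3. Boros, E., Hammer, P.L.: Cut-polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean functions. Math. Oper. Res. **18**, 245–253 (1993)
4. Caprara, A., Fischetti, M.: $\{0,\frac12\}$-Chvátal–Gomory cuts. Math. Program. **74**, 221–235 (1996)
5. Chudnovsky, M., Seymour, P.: Claw-free graphs. V. Global structure. J. Comb. Th. (B) **98**, 1373–1410 (2008)
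6. Chvátal, V.: On certain polytopes associated with graphs. J. Comb. Th. (B) **18**, 138–154 (1975)
7. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Nat. Bur. Standards **69B**, 125–130 (1965)
8. Eisenbrand, F., Oriolo, G., Stauffer, G., Ventura, P.: The stable set polytope of quasi-line graphs. Combinatorica **28**, 45–67 (2008)
9. Faenza, Y., Oriolo, G., Stauffer, G.: Separation routine and extended formulations for the stable set problem in claw-free graphs. Math. Program. **188**, 53–84 (2021)
10. Galluccio, A., Gentile, C., Ventura, P.: The stable set polytope of claw-free graphs with stability number at least four, I and II. J. Comb. Th. (B) **107**, 92–122 and **108**, 1–28 (2014)
11. Galluccio, A., Gentile, C., Ventura, P.: The stable set polytope of icosahedral graphs. Discr. Math. **339**, 614–625 (2016)
12. Giandomenico, M., Letchford, A.N.: Exploring the relationship between max-cut and stable set relaxations. Math. Program. **106**, 159–175 (2006)
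13. Giandomenico, M., Letchford, A.N., Rossi, F., Smriglio, S.: An application of the Lovász–Schrijver $M(K,K)$ operator to the stable set problem. Math. Program. **120**, 381–401 (2009)
14. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. **259**, 613–622 (2001)
15. Laurent, M., Poljak, S., Rendl, F.: Connections between semidefinite relaxations of the max-cut and stable set problems. Math. Program. **77**, 225–246 (1997)
16. Lovász, L., Schrijver, A.: Cones of matrices and set-functions and 0-1 optimization. SIAM J. Optimization **1**, 166–190 (1991)
17. Pucher, D., Rendl, F.: Practical experience with stable set and coloring relaxations. arXiv:2401.17069 (2024)
18. Trotter, L.E.: A class of facet producing graphs for vertex packing polyhedra. Discr. Math. **12**, 373–388 (1975)
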